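# A sharp lower bound for monotone hybrid methods for a class of Riccati equations in and near the critical case

Claude

*Autonomous unpublished manuscript*

*We determine how much can be gained by reorganizing the hybrid block Gauss–Seidel–Newton method for the transport Riccati equation, for regular quadrature rules and parameters in or near the critical case. We admit every method that interleaves Newton steps with componentwise updates while keeping the iterates increasing, below the solution, and of nonpositive residual. To match the hybrid method with the same number of Newton steps, such a method needs, to leading order, at least $\theta$ times as many updates, where $\theta\le1$ is explicit. Unequal update frequencies attain this bound as the dimension grows. The limit of $\theta$ is $\pi/4$ for Gauss–Legendre quadrature and $(36+14\sqrt6)/81$ for the usual composite rule. We also give bounds for the number of multiplications and, off the critical point, for a final double Newton step.*

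## 1. Introduction

This paper concerns the nonsymmetric algebraic Riccati equation (NARE) of transport theory,
$$Xqq^TX-(\Delta-eq^T)X-X(\Gamma-qe^T)+ee^T=0.\tag{1}$$
Here $e$ is the vector of ones, $\Delta=\operatorname{diag}(\delta_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$, and
$$\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i},$$
with $\alpha\in[0,1)$, $c\in(0,1]$, nodes $0<\omega_n<\dots<\omega_1<1$, and positive weights $c_i$ of sum one. The critical case is $(\alpha,c)=(0,1)$. We measure the distance to it by $\chi=(\alpha^2+1-c)^{1/2}$.

By Lu [11], the minimal positive solution is $X_{ij}=u_iv_j/(\delta_i+\gamma_j)$, where $w^*=(u,v)$ is the minimal positive solution of
$$R(w):=w-w\circ Mw-e=0,\qquad M=\begin{bmatrix}0&P\\Q&0\end{bmatrix},\tag{2}$$
with $P_{ij}=q_j/(\delta_i+\gamma_j)$ and $Q_{ij}=q_j/(\delta_j+\gamma_i)$. Solving the $i$-th equation for $w_i$ gives the *exact update*
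$$w_i\leftarrow 1/\bigl(1-(Mw)_i\bigr).$$
A sweep of the nonlinear block Gauss–Seidel (NBGS) iteration of Bai, Gao and Lu [2] applies it to all of $u$ and then to all of $v$.

Yu, Dong, Wen and Chen [17] start from zero, make $k$ NBGS sweeps, and then make $p$ Newton steps. We denote the result by $w^{k,p}$. They prove monotone convergence and add a double Newton step, a device that goes back to [7, 8]. They choose NBGS for its numerical performance and note that other splittings could be substituted. Their proof needs from the first stage only that the iterates increase, stay below $w^*$, and satisfy $R(w)\le0$. We ask how much the best method with these properties gains over theirs.

Earlier comparisons concern particular sweeps. Guo and Lin [9] showed that the asymptotic rate of NBGS is twice that of the block Jacobi iteration. Poloni [14] found the fastest member of a family of functional iterations and showed that Gauss–Seidel variants improve it. Recent work on the singular case, such as [10], gives upper bounds for modified Newton steps. For convex coordinate descent there are upper bounds for greedy orders [13] and worst-case lower bounds for the cyclic order [15]. We know of no earlier bound for (2) that covers all update orders.

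We assume that, for some constant $L$,
$$c_i\le L/n\quad(1\le i\le n),\qquad \sum_{i=1}^n c_i\omega_i^{-1/2}\le L,\tag{3}$$
and we put
$$\mu=\sum_{i=1}^n c_i\omega_i,\qquad \theta=\frac1{n\mu}\Bigl(\sum_{i=1}^n\sqrt{c_i\omega_i}\Bigr)^2\le1 .$$
Our main result (Corollary 9) says that, for small $\chi$, the $2nk$ updates behind $w^{k,p}$ cannot be replaced by fewer than $\theta\cdot2nk$, wherever the $p$ Newton steps are placed. For large $n$ this number suffices. Both statements hold up to an arbitrarily small relative error and $O(n)$ updates, uniformly in $k$ and $p$. Shift techniques [4], and extrapolations that violate $R(w)\le0$, lie outside the class considered.

Section 2 proves the lower bound, and Section 3 constructs a method attaining it. Section 4 counts multiplications in place of updates. Section 5 treats the double Newton step, and Section 6 evaluates $\theta$.

**Notations.** Inequalities are componentwise, $\circ$ is the Hadamard product, and $\|\cdot\|$ is the maximum norm. Let $U=\{1,\dots,n\}$ and $V=\{n+1,\dots,2n\}$. We write $i\sim j$ if one index is in $U$ and the other in $V$. Data such as $c_i,\omega_i,q_i$ are extended to $V$ by $c_{n+i}=c_i$, and so on. Throughout, (3) holds and $\chi\le1/2$. The letter $C$ denotes positive constants that depend only on $L$ and may change from line to line.

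## 2. A lower bound for hybrid nonlinear block splitting Newton methods

We use the following known fact [12], [10, Lemma 4.2]: $R'(w^*)$ is an M-matrix, and $R'(w)$ is a nonsingular M-matrix for $0\le w<w^*$. The Newton map is $\mathcal N(w)=w-R'(w)^{-1}R(w)$.

Call $w$ a *lower solution* if $0\le w\le w^*$ and $R(w)\le0$. A *relaxation* on a block $S\subset U\cup V$ replaces a lower solution $w$ by any lower solution $\tilde w\ge w$ that agrees with $w$ outside $S$. It counts as $|S|$ updates. Its *coupling* is the spectral radius of the principal submatrix of $\operatorname{diag}(w^*)M\operatorname{diag}(w^*)$ on $S$.

A *hybrid method of coupling $\rho$* starts at zero and performs Newton steps and relaxations of coupling at most $\rho$, in any order. Its choices may be adaptive or random, and may use knowledge of $w^*$.

Blocks contained in $U$ or in $V$ have coupling zero. Also, any $\tilde w$ with $w_i\le\tilde w_i\le1/(1-(Mw)_i)$ for all $i$ is a lower solution and can be reached one component at a time. Coupling zero therefore includes the simple iteration [11], block Jacobi, NBGS, their under-relaxed forms, and exact updates in any order.

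We first rescale the error. Put $\varphi_i=1/\delta_i$ and $\varphi_{n+i}=1/\gamma_i$, so that $M_{ij}=q_j\varphi_i\varphi_j/(\varphi_i+\varphi_j)$ for $i\sim j$. Define
$$y_i=y_i(w)=\frac{w_i^*-w_i}{w_i^*\varphi_i},\qquad K_{ij}=\frac{w_i^*M_{ij}w_j^*\varphi_j}{\varphi_i}.$$
Substitution in (2) gives
$$R(w)=-\varphi\circ F(y),\qquad F(y)=(I-K)y+\varphi\circ y\circ Ky.\tag{4}$$
The exact update becomes $y_i\leftarrow (Ky)_i/(1+\varphi_i(Ky)_i)$.

Let $Z=\sum_{i=1}^{2n}q_i\varphi_i^2=c^2(1+\alpha^2)\mu$ and
$$\pi_i=\frac{q_i\varphi_i^2}{Z}=\frac{(1\pm\alpha)^2c_i\omega_i}{2(1+\alpha^2)\mu},\tag{5}$$
with the plus sign on $U$. Write $\langle x,z\rangle=\sum\pi_ix_iz_i$ and $\langle z\rangle=\langle e,z\rangle$. For $i\sim j$,
$$K_{ij}=\frac{Zw_i^*w_j^*\pi_j}{\varphi_i+\varphi_j},\tag{6}$$
so $K$ is self-adjoint for this inner product. Finally set
$$d=e-Ke,\qquad g=\langle d\rangle,\qquad a=\langle\varphi\rangle,\qquad G=I-K-\operatorname{diag}(d).$$
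Thus $(Gz)_i=\sum_jK_{ij}(z_i-z_j)$ and $\langle Gz\rangle=0$.

**Lemma 1.** *We have $e\le w^*\le Ce$, $\ C^{-1}\le a\le2$, $\ 0\le d\le Cge$, and $C^{-1}\chi\le g\le C\chi$. For $i\sim j$,*
$$C^{-1}\pi_j\le K_{ij}\le \frac{Cc_j\omega_j}{\omega_i+\omega_j}\le\frac Cn.\tag{7}$$

*Proof.* Let $\nu_U=\sum_{j\in U}q_j\varphi_jw_j^*$, and define $\nu_V$ likewise. From $w_i^*(Mw^*)_i=w_i^*-1$ we obtain $w^*\ge e$ and
$$d_i=w_i^*(1-\nu_V)\quad(i\in U),\qquad d_i=w_i^*(1-\nu_U)\quad(i\in V).$$
Multiply the $i$-th equation of (2) by $q_i\varphi_i$ and sum, pairing the terms $(i,j)$ and $(j,i)$. This gives $\nu_U+\nu_V=c+\nu_U\nu_V$, that is,
$$(1-\nu_U)(1-\nu_V)=1-c.$$
If one of $\nu_U,\nu_V$ exceeded 1, the other would be at least 1. Then $\langle e,Ke\rangle>1$, and $K$ would have an eigenvalue above 1. This is impossible, since $I-K$ is a positive diagonal scaling of the M-matrix $R'(w^*)$. Hence $d\ge0$.

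Jensen's inequality and (3) give $\mu\ge L^{-2}$. Also $\frac38\omega_i\le\varphi_i\le\frac32\omega_i$. So $Z$, $a$ and the $\pi$-masses of $U$ and $V$ lie in $[C^{-1},2]$. Now $Ke\le e$ and (6) give $w^*\le Ce$. The bounds (7) and $d\le Cge$ follow.

Split $g=g_U+g_V$ according to the two index sets. Self-adjointness gives $\sum_U\pi_i(Ke)_i=\sum_V\pi_i(Ke)_i$, so $g_U-g_V=2\alpha/(1+\alpha^2)$. Moreover,
$$g_Ug_V=(1-c)\Bigl(\sum_U\pi_iw_i^*\Bigr)\Bigl(\sum_V\pi_iw_i^*\Bigr).$$
Thus $g^2=(g_U-g_V)^2+4g_Ug_V$ is comparable to $\chi^2$. ∎

**Lemma 2.** *If $Gz\le\beta e$ with $\beta\ge0$, then $\max_i z_i\le\langle z\rangle+C\beta$. The matrix $G$ is invertible on the vectors of mean zero. For every $z$, the vector $z^0=z-\langle z\rangle e$ satisfies*
$$\|z^0\|\le C\|Gz\|,\qquad \langle z^0,z^0\rangle\le C\langle z,Gz\rangle .$$

*Proof.* The vector $x=(\max z)e-z\ge0$ satisfies $Kx\le x+\beta e$. By (7),
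$$\sum_{j\sim i}\pi_jx_j\le C(x_i+\beta)\quad\text{for every }i.$$
Apply this first at an index with $x_i=0$. It shows that some $j\sim i$ has $x_j\le C\beta$. Applying it at $j$ then gives $\langle x\rangle\le C\beta$, which is the first assertion.

Using that assertion for $\pm z$ gives the maximum norm bound and invertibility. Since $G$ is self-adjoint and positive semidefinite, its eigenvalues on the vectors of mean zero are then at least $C^{-1}$. ∎

We measure progress by the scalar functions
$$f(t)=gt+at^2,\qquad \sigma(t)=\int_t^\infty\frac{dx}{f(x)}\qquad(t>0).$$
The inverse of $\sigma$ is the decreasing function
$$E(s)=\frac{g}{a(\exp(gs)-1)}\quad\text{if }g>0,\qquad E(s)=\frac1{as}\quad\text{if }g=0.$$
We set $E(s)=\infty$ for $s\le0$. Since $x^2f(t)\le f(xt)\le f(t)$ for $0\le x\le1$,
$$s\le\sigma\bigl(t-sf(t)\bigr)-\sigma(t)\le\frac{s}{(1-s(g+at))^2}\qquad\text{if }0\le s(g+at)<1.\tag{8}$$
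By Lemma 1, the vector $b=b(t)=td+t^2\varphi$ satisfies
$$b\ge0,\qquad\langle b\rangle=f(t),\qquad\|b\|\le Cf(t).\tag{9}$$

The next lemma says that a Newton step doubles $\sigma$, up to a constant. Its first part is standard [6].

**Lemma 3.** *Let $w<w^*$ be a lower solution.*

*(i) $\mathcal N(w)$ is a lower solution with $w\le\mathcal N(w)<w^*$, and $\mathcal N$ preserves the order of such lower solutions.*

*(ii) There is $t_0>0$, depending only on $L$, such that for $\chi\le t_0$ and $0<t\le t_0$,*
$$y(w)\ge te\ \Rightarrow\ y(\mathcal N(w))\ge E(2\sigma(t)+C)\,e,$$
$$y(w)\le te\ \Rightarrow\ y(\mathcal N(w))\le E(2\sigma(t)-C)\,e.$$

*Proof.* (i) Since $R'(w)^{-1}\ge0$, we have $\mathcal N(w)\ge w$. For every $x$,
$$R'(w)(x-\mathcal N(w))=R(x)+(x-w)\circ M(x-w).$$
Taking $x=\mathcal N(w)$ gives $R(\mathcal N(w))\le0$. Taking $x=w^*$ gives $\mathcal N(w)<w^*$. For $x=\mathcal N(\tilde w)$ with $\tilde w\ge w$, the right side is
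$$(x-w)\circ M(x-w)-(x-\tilde w)\circ M(x-\tilde w)\ge0,$$
so $x\ge\mathcal N(w)$.

(ii) For $t\le1/2$ the vector with scaled error $te$ is a lower solution, by (4). By (i) it suffices to treat this vector. The scaled error $y'>0$ after the step solves
$$Gy'+d\circ y'+t\varphi\circ(y'\circ Ke+Ky')=t^2\varphi\circ Ke.\tag{10}$$
Put $a'=\langle\varphi,Ke\rangle=a+O(g)$. Taking the mean of (10) shows that $a't^2/(g+2a't)$ is a convex combination of the $y_i'$. In particular $t^2\le C(g+t)\|y'\|$, so (10) gives $\|Gy'\|\le C(g+t)\|y'\|$. By Lemma 2,
$$y_i'=t_+\bigl(1+O(g+t)\bigr),\qquad t_+=\frac{at^2}{g+2at}.$$
Direct calculation gives $\sigma(t_+)=2\sigma(t)$ and $g+at_+\ge(g+at)/2$. Therefore
$$|\sigma(y_i')-2\sigma(t)|\le C(g+t)\,t_+/f(t_+)\le C.\qquad∎$$

We now bound the progress of relaxations. Give an update of component $i$ a price $r_i>0$, where
$$\sum_i\sqrt{r_i\pi_i}=1,\qquad\sum_ir_i\le C.\tag{11}$$

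**Lemma 4.** *Let a lower solution satisfy $y\ge te$ with $0<t\le1/2$. After any relaxations of coupling at most $\rho<1$ and total price $W$,*
$$y\ge\Bigl[t-\Bigl(\frac{2W}{1-\rho}+C\Bigr)f(t)\Bigr]e.$$

*Proof.* For each iterate put $z=(te-y)_+$. These vectors increase from zero and change only on the block being relaxed. If $z_i>0$, then $F(y)\ge0$ gives
$$t-z_i=y_i\ge(1-\varphi_it)\bigl(K(te-z)\bigr)_i\ge t-b_i-(Kz)_i .$$
Hence every iterate satisfies $z\le Kz+b$, or equivalently
$$b-Gz\ge d\circ z\ge0.\tag{12}$$

Consider $\Psi(z)=2\langle b,z\rangle-\langle z,Gz\rangle$. Suppose one relaxation changes $z$ to $z'=z+x$. By (12) and $z'\ge x\ge0$,
$$\Psi(z')-\Psi(z)=2\langle b-Gz',x\rangle+\langle x,Gx\rangle\ge\langle x,(I-K)x\rangle\ge(1-\rho)\langle x,x\rangle .$$
The last step uses that the principal submatrix of $K$ on the block is self-adjoint with spectral radius at most $\rho$.

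Let $x^1,x^2,\dots$ be the increments, $z$ their sum, and $\zeta=\max z$. Summing and using (9),
$$(1-\rho)\sum_l\langle x^l,x^l\rangle+\langle z,Gz\rangle\le2f(t)\zeta .$$
By (11), the Cauchy–Schwarz inequality and Lemma 2,
$$\begin{aligned}\langle z\rangle&=\sum_l\sum_i\sqrt{r_i\pi_i}\,x_i^l+\sum_i\sqrt{r_i\pi_i}\,(\langle z\rangle-z_i)\\
&\le\Bigl(W\sum_l\langle x^l,x^l\rangle\Bigr)^{1/2}+\bigl(C\langle z,Gz\rangle\bigr)^{1/2}\\
&\le\Bigl(\frac W{1-\rho}+C\Bigr)^{1/2}\bigl(2f(t)\zeta\bigr)^{1/2}.\end{aligned}$$
On the other hand, (9), (12) and Lemma 2 give $\langle z\rangle\ge(\zeta-Cf(t))_+$, so $\langle z\rangle^2\ge\zeta^2-2Cf(t)\zeta$. Comparing the two estimates yields $\zeta\le(2W/(1-\rho)+C)f(t)$. ∎

**Theorem 5.** *Let $\eta\in(0,1)$ and $\rho\in[0,1)$. There are $\chi_0,C_0>0$, depending only on $L,\eta,\rho$, such that the following holds for all $n$ and all $\chi\le\chi_0$. If a hybrid method of coupling $\rho$ produces $w$ with $m$ updates and $p$ Newton steps, then*
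$$y(w)\ge E(s)\,e,\qquad s=2^p\Bigl(\frac{(1+\eta)\,m}{(1-\rho)\,n\theta}+C_0\Bigr).\tag{13}$$
*Moreover,*
$$y(w^{k,p})\ge E\bigl(2^p(2(1+\eta)k+C_0)\bigr)\,e.\tag{14}$$

*Proof.* Fix prices satisfying (11). Consider a run of consecutive relaxations of total price $W$, starting from $y\ge te$ with $t\le t_1$.

One relaxation has price at most $C$. We can therefore cut the run into pieces of price between $H$ and $H+C$, followed by one piece of price less than $H$. Choose $H$ so large that the additive constant in Lemma 4 is at most $\eta H/4$. Then choose $t_1,\chi_0\le\min(t_0,1/2)$ so small that, on each piece, the last expression in (8) exceeds the first by a factor of at most $1+\eta/8$. Applying Lemma 4 and (8) piece by piece shows that after the run
$$y\ge E\Bigl(\sigma(t)+\frac{2(1+\eta/2)W}{1-\rho}+C_1\Bigr)e,$$
where $C_1$ depends only on $L,\eta,\rho$.

Initially $y_i=1/\varphi_i\ge t_1$, and $\sigma(t_1)\le1/(at_1)$. By Lemma 3, a Newton step turns a lower bound $E(x)$ into $E(2x+C)$. There are at most $p+1$ runs. If their total price is $W$, the final lower bound is therefore at least
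$$E\Bigl(2^p\Bigl(\sigma(t_1)+\frac{2(1+\eta/2)W}{1-\rho}+2C_1+C\Bigr)\Bigr).$$

For (13) take $r_i=(1+\alpha^2)/(2n\theta)$. The first condition in (11) follows from (5). The second holds because (3) gives $\theta\ge\mu/L\ge L^{-3}$. Now $2W=(1+\alpha^2)m/(n\theta)$, and the factor $1+\alpha^2$ is absorbed by decreasing $\chi_0$.

For (14) take $r_i=\pi_i$ and $\rho=0$, so that $W=k$. ∎

**Remark.** By (7), a block $S$ has coupling at most $C|S|/n$. So even exact solves on mixed blocks of size $o(n)$ do not change the leading constant in (13).

## 3. A hybrid method attaining the bound

The Cauchy–Schwarz step in Lemma 4 suggests updating component $i$ with frequency proportional to $\sqrt{c_i\omega_i}$. A square-root rule of this kind is known in broadcast scheduling [1]. The updates must also be staggered. Below, $\{x\}$ is the fractional part of $x$.

**Algorithm 3.1.**

1. Choose $\kappa\in(0,1]$ and integers $k_1,m,p$. For $i=1,\dots,n$ set
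$$\lambda_i=\kappa\Bigl\lceil\frac{\sqrt{nc_i\omega_i}}{\kappa}\Bigr\rceil,\qquad x_i=\Bigl\{\sqrt n\sum_{l\le i,\ \lambda_l=\lambda_i}c_l\Bigr\}.$$
2. Starting from zero, make $k_1$ NBGS sweeps.
3. Schedule exact updates of $u_i$ and $v_i$ at the times $(l+x_i)/\lambda_i$, $l=0,1,\dots$. Execute them in order of time, breaking ties arbitrarily.
4. Once $m$ updates have been made in total, make $p$ Newton steps and stop.

To analyze it, we attach a real *label* $\tau_j$ to each component. An update may raise the label of the updated component and leaves the others unchanged. The next lemma shows that the speed is governed by the mean age of the data used.

**Lemma 6.** *Let $B\ge1$ and $\eta\in(0,1)$. There are $k_1,\chi_0,C_1>0$, depending only on $L,B,\eta$, with the following property for $\chi\le\chi_0$. From a lower solution $w<w^*$, make $k_1$ NBGS sweeps, then labelled exact updates, then $p$ Newton steps. Suppose that the current labels always lie within $B$ of one another. Suppose also that there is a vector $\ell$ with $B^{-1}\le\ell_i\le B$ such that*
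$$\sum_jK_{ij}(\tau-\tau_j)\le\ell_i\tag{15}$$
*whenever component $i$ receives the label $\tau$. If the largest label has grown by $T$, then the result satisfies*
$$y\le E\bigl(2^p((1-\eta)T/\langle\ell\rangle-C_1)\bigr)\,e.$$

*Proof.* We first show that, for any $t_1>0$, a number of sweeps depending only on $L$ and $t_1$ gives $y\le t_1e$. Initially $y_j\le1/\varphi_j$. By (7) and (3), the first half-sweep gives
$$y_i\le C\sum_{j\in V}\frac{c_j}{\omega_i+\omega_j}\le C\omega_i^{-1/2}\qquad(i\in U).$$
The second gives $y_i\le C$ on $V$, and the third gives the same on $U$.

If now $y\le te$ with $t\le C$, a half-sweep gives $y_j\le t-\varphi_jt^2/C$ on one side. By (7), the next two give $y\le(t-t^2/C)e$. Repeating this proves the claim.

Next suppose that $y\le te$, with $t\le t_1$, at some moment of the labelled stage. Write $f=f(t)$, and shift the labels so that the largest is zero. Consider the updates until the largest label first reaches a value $T'\ge H$, where $H$ is chosen below. During this time all labels lie in $[-B,H+B]$.

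Put $\beta=(1-\eta/2)/\langle\ell\rangle$. By (9) and Lemma 2 there is a vector $\psi$ with
$$G\psi=b/f-\beta\ell-\tfrac\eta2e,\qquad -CB^2e\le\psi\le0.$$
We claim that throughout this time
$$y_j\le t-z_j,\qquad\text{where }z_j=f\cdot(\beta\tau_j+\psi_j).\tag{16}$$
This holds initially because $z\le0$.

Suppose that $i$ receives the label $\tau$, and put $z_i'=f\cdot(\beta\tau+\psi_i)$. Let $C'$ denote constants depending on $L,B,H$. We have
$$0\le(Ky)_i\le\xi:=t-td_i-(Kz)_i,\qquad|\xi-t|\le C'f.$$
The new value therefore satisfies
$$y_i'\le\xi-\varphi_i\xi^2+\varphi_i^2\xi^3\le t-b_i-(Kz)_i+C'tf .$$
By (15),
$$z_i'-(Kz)_i=d_iz_i'+\sum_jK_{ij}(z_i'-z_j)\le C'gf+b_i-\tfrac\eta2f .$$
These two inequalities give $y_i'\le t-z_i'$ as soon as $C'(g+t)\le\eta/2$, which proves (16).

At the end all labels are at least $T'-B$. Choose $H$ so large that, for $T'\ge H$,
$$\beta(T'-B)-CB^2\ge(1-\eta)T'/\langle\ell\rangle,$$
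and then choose $t_1,\chi_0$ small. By (16) and (8), the upper bound $t$ is replaced by one whose $\sigma$-value is larger by at least $(1-\eta)T'/\langle\ell\rangle$.

Repeat this argument. Since $y$ never increases, the last incomplete piece does no harm, and the labelled stage ends with $y\le E(s)e$ for
$$s=\sigma(t_1)+(1-\eta)(T-H)_+/\langle\ell\rangle.$$
For small $t_1,\chi_0$, the number $\sigma(t_1)$ exceeds the constant in Lemma 3. That lemma can then be applied $p$ times, and gives $y\le E(2^p(s-C))e$. ∎

**Lemma 7.** *Let $S\subset U$, and put $x_j=x_{n+j}=\{\sqrt n\sum_{l\in S,\,l\le j}c_l\}$ for $j\in S$. If $h:[0,1)\to\mathbb R$ has supremum norm and total variation at most $B$, then for every $i$,*
$$\Bigl|\sum_{j\in S\cup(n+S)}K_{ij}\Bigl(h(x_j)-\int_0^1h\Bigr)\Bigr|\le\frac{CB}{\sqrt n}.$$

*Proof.* Subtract the mean from $h$ and extend it periodically. Each partial sum $\sum_{l\in S,\,l\le j}c_lh(x_l)$ is a Riemann sum for $h(\sqrt n\,x)$ on a subinterval of $[0,1]$. The mesh is at most $L/n$, the variation of the integrand is $O(B\sqrt n)$, and the integral is $O(B/\sqrt n)$. So all partial sums have modulus at most $CB/\sqrt n$.

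Only indices $j\sim i$ contribute to the sum in the lemma. For these, $K_{ij}/c_j$ is bounded by $C$ and is proportional to $w_j^*\varphi_j/(\varphi_i+\varphi_j)$. This is monotone in $j$, because $(Mw^*)_j$, and hence $w_j^*$, increases with $\varphi_j$ on each side. Summation by parts completes the proof. ∎

**Theorem 8.** *Let $\eta\in(0,1)$. There are $\kappa,k_1,n_0,\chi_0,C_0>0$, depending only on $L,\eta$, such that the following hold for $\chi\le\chi_0$.*

*(i) For all $n$, $\ y(w^{k,p})\le E\bigl(2^p(2(1-\eta)k-C_0)\bigr)e$.*

*(ii) For $n\ge n_0$, the output of Algorithm 3.1 satisfies*
$$y\le E\Bigl(2^p\Bigl(\frac{(1-\eta)m}{n\theta}-C_0\Bigr)\Bigr)e.$$

*Proof.* For large $C_0$, both statements are vacuous unless the preliminary sweeps of Lemma 6 have been completed.

(i) Start with labels $-1/2$ on $U$ and $0$ on $V$, and let each update add 1. Then (15) holds with $\ell=e/2$, and Lemma 6 applies.

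(ii) Label each update by its time, with initial labels $(x_j-1)/\lambda_j$. The labels stay within $1/\kappa$ of one another. At time $\tau$,
$$\tau-\tau_j\le\bigl(1-\{x_j-\lambda_j\tau\}\bigr)/\lambda_j.$$
There are at most $C/\kappa$ distinct frequencies. Applying Lemma 7 to each frequency class gives (15) with
$$\ell_i=\sum_j\frac{K_{ij}}{2\lambda_j}+\frac{C}{\kappa^2\sqrt n}.$$
These numbers are bounded above and away from zero in terms of $L$ and $\kappa$.

Since $\sum_i\pi_iK_{ij}\le\pi_j$ and $\pi_j+\pi_{n+j}=c_j\omega_j/\mu$,
$$\langle\ell\rangle\le\frac12\sqrt{\theta/\mu}+\frac{C}{\kappa^2\sqrt n}.$$
Counting the updates gives
$$m\le2n(k_1+1)+2T\sum_{i=1}^n\lambda_i\le2n(k_1+1)+2nT\bigl(\sqrt{\theta\mu}+\kappa\bigr).$$
Recall that $C^{-1}\le\theta,\mu\le1$. For small $\kappa$, and then large $n$, we obtain
$$T/\langle\ell\rangle\ge(1-\eta/2)\,m/(n\theta)-C(k_1+1).$$
Now apply Lemma 6 with $\eta/2$. ∎

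**Corollary 9.** *Let $\eta\in(0,1)$. There are $\kappa,k_1,n_0,\chi_0,C_0>0$, depending only on $L,\eta$, such that the following hold for $\chi\le\chi_0$ and all $p\ge0$.*

*(i) If a hybrid method of coupling zero produces $w$ with $m$ updates and $p$ Newton steps, then*
$$w\le w^{k,p}\qquad\text{whenever}\qquad 2nk\ge(1+\eta)\,m/\theta+C_0n.$$

*(ii) If $n\ge n_0$, the output $w$ of Algorithm 3.1 satisfies*
$$w^{k,p}\le w<w^*\qquad\text{whenever}\qquad m\ge(1+\eta)\,\theta\cdot2nk+C_0n.$$

*Proof.* Use Theorems 5 and 8 with $\eta/3$, noting that $(1+\eta/3)/(1-\eta/3)\le1+\eta$. For (i), compare (13) with Theorem 8(i). For (ii), compare (14) with Theorem 8(ii). ∎

## 4. Counting multiplications

An exact update computed afresh takes $n$ multiplications, so Corollary 9 also compares the arithmetic cost of such implementations. Storing products changes the constant, as we now show.

A *product scheme* keeps a copy $w_{ij}$ of $w_j$ for each pair $i\sim j$, initially zero. Its iterate is
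$$w_i=1\Big/\Bigl(1-\sum_jM_{ij}w_{ij}\Bigr).$$
One *operation* sets a single $w_{ij}\leftarrow w_j$ and recomputes that product. An NBGS sweep takes $2n^2$ operations. By (14) and Theorem 8(i), $N$ operations spent on NBGS correspond to $\sigma\approx N/n^2$.

The construction below uses the storage device of Conrad and Wallach [5]. Its mean age $1/3$ is the same constant as in the randomized Bellman–Ford method of Bannister and Eppstein [3].

**Theorem 10.** *Let $\eta\in(0,1)$. There are $n_0,\chi_0,C_0>0$, depending only on $L,\eta$, such that the following hold for $\chi\le\chi_0$, after $N$ operations followed by $p$ Newton steps.*

*(i) Every product scheme has $y\ge E\bigl(2^pC(N/n^2+1)\bigr)e$.*

*(ii) For $n\ge n_0$, there is a product scheme with $y\le E\bigl(2^p(\tfrac32(1-\eta)N/n^2-C_0)\bigr)e$.*

*Proof.* (i) By induction, the copies increase and $w_{ij}\le w_j<w_j^*$. So the iterate is a lower solution. If $y_{ij}$ is the scaled error of $w_{ij}$, then $y_i=\xi_i/(1+\varphi_i\xi_i)$ with $\xi_i=\sum_jK_{ij}y_{ij}$.

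Suppose that all $y_{ij}\ge t$, and make $N'$ operations. Let $\tilde K$ retain only the entries of $K$ whose copies were refreshed, and put $z=(te-y)_+$ at the end. Refreshed copies have $y_{ij}\ge t-z_j$, and the others have $y_{ij}\ge t$. Using $\xi/(1+\varphi_i\xi)\ge\xi-\varphi_it^2$ for $0\le\xi\le t$, we get
$$z\le\tilde Kz+b\le\tilde K^2z+Kb+b .$$
By (7), $\|\tilde K^2\|\le C_2N'/n^2$ with $C_2$ depending only on $L$. Also $\tilde K^2=0$ if $N'\le1$. Hence $\|z\|\le Cf(t)$ whenever $N'\le\max(1,n^2/(2C_2))$. All components and copies then have scaled error at least $t-Cf(t)$.

Start from a small fixed $t$, and cut the operations into at most $C(N/n^2+1)$ such pieces. Then (8) and Lemma 3 give the assertion.

(ii) Take $x_j$ as in Lemma 7 with $S=U$, and order the $2n$ indices by increasing $x_j$, with ties in a fixed order. After $k_1$ NBGS sweeps, alternate forward and backward passes of exact updates.

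In a backward pass, row $i$ needs to refresh only the indices after $i$. In every forward pass except the first, it needs to refresh only those before $i$. So each later pair of passes takes $2n^2$ operations.

In the $l$-th pair, give index $j$ the forward label $l+x_j^2/2$ and the backward label $l+x_j^2/2+1-x_j$. The initial labels are the backward labels for $l=0$. For an update at position $x$, the mean of $\tau-\tau_j$ over a uniformly distributed position $x_j$ is
$$\frac{x^2}2-\frac16+\int_x^1s\,ds=\frac13$$
in a forward pass, and
$$\frac{x^2}2+1-x-\frac16-\int_x^1(1-s)\,ds=\frac13$$
in a backward pass. At tied positions we use the larger possible age, which does not affect these integrals.

Lemma 7 now gives (15) with $\ell_i=1/3+C/\sqrt n$. The labels grow by 1 per pair of passes, so Lemma 6 completes the proof. ∎

## 5. Double Newton step for NARE near the critical case

The double step $\mathcal D(w)=w-2R'(w)^{-1}R(w)$ need not give a lower solution, so it requires a separate bound.

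**Theorem 11.** *Let $w$ and $s$ be as in (13), under the hypotheses of Theorem 5, and let $\chi>0$. Then*
$$\|\mathcal D(w)-w^*\|\ge C^{-1}g\exp(-gs).$$

*Proof.* Let $y=y(w)$, $\hat y=y(\mathcal D(w))$, $t=\min y$, and $\varepsilon=\|\mathcal D(w)-w^*\|$. By (4),
$$(I-K)(y+\hat y)+\varphi\circ(\hat y\circ Ky+y\circ K\hat y)=0.\tag{17}$$
Taking the mean gives
$$gt\le\langle d,y\rangle=-\langle d,\hat y\rangle-\langle\varphi\circ\hat y,Ky\rangle-\langle y,\varphi\circ K\hat y\rangle .$$
We have $|\hat y_i|\le\varepsilon/\varphi_i$ and $\sum\pi_i/\varphi_i\le C$. Also $|\varphi_i(K\hat y)_i|\le\varepsilon w_i^*(Mw^*)_i\le C\varepsilon$. Hence $gt\le C\varepsilon(g+\langle y\rangle)$.

If $y_i\le1/4$, then $F(y)\ge0$ gives $(Ky)_i\le2y_i$. Using this twice, as in the proof of Lemma 2, yields $\langle y\rangle\le Ct$ for small $t$. For other $t$ the same bound follows from $\langle y\rangle\le\sum\pi_i/\varphi_i\le C$. Therefore
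$$\varepsilon\ge C^{-1}g\,\frac{at}{g+at}=C^{-1}g\exp(-g\sigma(t)),$$
and $\sigma(t)\le s$ by Theorem 5. ∎

For $gs\ge1$, the quantity $g\exp(-gs)$ is comparable to $E(s)$. So for errors well below $\chi$, the lower bound (13) survives a final double step in norm, up to a constant factor. At $\chi=0$ we make no such claim. That is the case in which the double step is known to help [7, 8, 17].

**Remark.** Relation (17) is symmetric in $y$ and $\hat y$. Hence $\mathcal D(\mathcal D(w))=w$ and $\mathcal N(\mathcal D(w))=\mathcal N(w)$ whenever $R'(\mathcal D(w))$ is nonsingular. Any well-defined sequence of single and double Newton steps after $k$ sweeps therefore ends at some $w^{k,p}$ or $\mathcal D(w^{k,p})$. Our bounds thus apply to the double Newton algorithm of [17] for every choice of its switches.

## 6. Examples

The rules in Table 6.1 have $\mu=1/2$ and satisfy (3) with $L$ independent of $n$. Indeed, their weights are $O(1/n)$. Moreover, Gaussian rules underestimate $\int_0^1\omega^{-1/2}d\omega=2$, because the integrand has positive even derivatives.

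For a composite rule on equal panels with normalized local weights $\beta_1,\dots,\beta_r$, a Riemann sum gives
$$\lim_{n\to\infty}\theta=\frac2r\Bigl(\sum_l\sqrt{\beta_l}\Bigr)^2\Bigl(\int_0^1\sqrt\omega\,d\omega\Bigr)^2=\frac{8}{9r}\Bigl(\sum_l\sqrt{\beta_l}\Bigr)^2.$$
The four-point rule used in [17] has weights $(18\pm\sqrt{30})/72$, each taken twice.

For the $n$-point Gauss–Legendre rule, the nodes have limiting density $1/(\pi\sqrt{\omega(1-\omega)})$, and $nc_i\sim\pi\sqrt{\omega_i(1-\omega_i)}$ away from the endpoints [16, Ch. XV]. Therefore
$$\lim_{n\to\infty}\theta=\frac2\pi\Bigl(\int_0^1\omega^{1/4}(1-\omega)^{-1/4}d\omega\Bigr)^2=\frac\pi4.$$

**Table 6.1.** Best possible reduction in the number of updates.

| Rule | Limit of $\theta$ | Limiting gain $1/\theta$ |
|---|---|---|
| Composite midpoint | $8/9$ | 1.125 |
| Composite four-point Gauss | $(36+14\sqrt6)/81$ | 1.152 |
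| Gauss–Legendre | $\pi/4$ | 1.273 |

We have run no experiments, but the tables in [17] allow an informal check of the normalization. For their rule in the critical case, $a=2/3$, so $y\approx E(2k)=3/(4k)$ after $k$ sweeps. Formally differencing this expression predicts a residual of about $3/(4k^2)$. That reaches their switching level $10^{-5}$ at $k\approx273.9$, and they report 273 or 274 sweeps.

## 7. Conclusion

For quadrature rules satisfying (3) and parameters in or near the critical case, no monotone reorganization of componentwise updates and Newton steps improves the hybrid method of [17] by more than the leading-order factor $1/\theta$ in the number of updates. Algorithm 3.1 attains this factor as $n\to\infty$. For the rule used in [17], the best possible saving is about 13%. When products are stored and multiplications are counted, the best gain for large $n$ is bounded and at least $3/2$. We have not determined its exact value.
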